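# Inference over Weighted Orderings: Variable Elimination by Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted preference statements define a probability distribution over the linear orderings of $n$ elements. Lukasiewicz, Martinez, Poole, and Simari showed that, for $m$ atomic statements and a given numbering of the elements with linear cut size $c$, the partition function can be computed in time $O(m\,n^{c+2})$, with arithmetic at unit cost. We give a simpler proof, using a different algorithm. Each element receives a real score, which makes the partition function an integral, and the scores are integrated out one at a time. Correctness is that of ordinary variable elimination, and the running time follows from counting monomials. In the same cost model, the proof gives the sharper bound $O(c^2n^{c+1}+(c+1)!\,m)$, which is $O(n^2)$ for chains. It also covers queries and evidence that are conjunctions of atomic statements, with $m$ and $c$ measured after these are added to the model.

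## Introduction

Rankings of products, players, or tasks are often known only through uncertain pairwise comparisons. Weighted preference models (Lukasiewicz, Martinez, and Simari 2014) turn such comparisons into a distribution over linear orderings. Transitivity ties the comparisons to one another, so variable elimination (Zhang and Poole 1994; Dechter 1996) gains little if the comparisons are taken as the variables. Lukasiewicz et al. (2016) nevertheless obtained an exact algorithm for models made of atomic statements. Their main result (Proposition 8 there) bounds its running time by $O(m\,n^{c+2})$, where $c$ is the linear cut size of the chosen numbering of the elements.

In this paper, we prove that exact inference is possible within this bound by choosing other variables: one real *score* in $[0,1]$ per element. Comparisons of real numbers are automatically transitive, and independent uniform scores tie with probability zero. Ordinary variable elimination therefore applies, and the only question is how to store its intermediate functions. We show that each of them is given by one polynomial per ordering of the current cut, with at most $n^c$ coefficients in total.

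The earlier methods for general graphs must deal with the fact that two elements cannot share a rank. Some keep tables of ranks, and then have to justify merging orderings with equal ranks and to follow how ranks shift at each insertion. Others allow ties and cancel them by inclusion–exclusion over $n$ separate eliminations. Neither step occurs here. Representing orderings by scores is classical (Stanley 1986), and polynomial messages have been used on trees and on series-parallel graphs. Our contribution is to show that this method proves the full bound for every atomic model, in a few lines.

**Example 1.** Three players have met once each, with a cyclic outcome. We record the results, with different degrees of confidence, as

$$x_1\succ x_2:2,\qquad x_2\succ x_3:3,\qquad x_3\succ x_1:5.$$

The weight of a ranking is the product of the weights of the statements that it respects. The six rankings have weights $6,15,10,2,3,5$, with total $41$. We want to obtain such totals without listing the rankings. ■

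The closest earlier results are discussed in the related work section. The proofs use none of them.

## Preliminaries

We first recall the models, and then rewrite their partition function as an iterated integral.

### Weighted Preference Statements

The elements are $x_1,\dots,x_n$, in an arbitrary given numbering. A *world* is a linear ordering of the elements. It satisfies the *atomic statement* $x_a\succ x_b$, where $a\ne b$, if it places $x_a$ before $x_b$. A *model* $M$ consists of $m\ge1$ pairs $\langle f,w\rangle$, where $f$ is an atomic statement and $w\ge0$ is a real weight. Its *partition function* is

$$Z(M)=\sum_{\omega}\ \prod_{\langle f,w\rangle\in M,\ \omega\models f}w ,$$

and the probability of a world $\omega$ is its summand divided by $Z(M)$.

For a conjunction $\alpha$ of atomic statements, let $M_\alpha$ be $M$ together with $\langle x_b\succ x_a,0\rangle$ for each conjunct $x_a\succ x_b$. The added statements give weight zero to the worlds that violate $\alpha$ and leave all other weights unchanged. Hence, for conjunctions $\alpha$ and $\beta$ with $Z(M_\beta)>0$,

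$$P(\alpha\mid\beta)=Z(M_{\alpha\wedge\beta})/Z(M_\beta).$$

It thus suffices to compute partition functions. As in (Lukasiewicz et al. 2016), arithmetic operations and array accesses have unit cost.

### Scores

Give $x_i$ a score $t_i\in[0,1]$, and let smaller scores come first. Let $A_k$ be the set of weighted statements whose higher-numbered element is $x_k$, and put

$$W_k(t)=\prod_{\langle x_a\succ x_b,\,w\rangle\in A_k,\ \ t_a<t_b}w .$$

Variable elimination is the recurrence

$$F_{n+1}=1,\qquad F_k=\int_0^1 W_k\,F_{k+1}\,dt_k\quad(k=n,\dots,1).\tag{1}$$

**Proposition 2.** $Z(M)=n!\,F_1$.

*Proof.* Apart from ties, which have volume zero, the cube $[0,1]^n$ splits into one region per world. By symmetry, each region has volume $1/n!$. On the region of a world, $W_1\cdots W_n$ equals the weight of that world, so $Z(M)=n!\int W_1\cdots W_n\,dt$. Integrate in the order $t_n,\dots,t_1$. Since $W_1,\dots,W_{k-1}$ do not involve $t_k$, they can be taken outside the integral over $t_k$, and the result is $F_1$. □

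## An Algorithm for Chain Models

Chains show the method in its easiest form, although the general proof does not depend on them. A *chain* consists of the statements $\langle x_{k-1}\succ x_k,w_k\rangle$ for $2\le k\le n$.

**Proposition 3.** *The partition function of a chain can be computed in time $O(n^2)$.*

*Proof.* For $2\le k\le n$, the function $F_k$ depends only on $y=t_{k-1}$. With $G(y)=\int_0^yF_{k+1}(z)\,dz$, Equation (1) reads

$$F_k(y)=G(y)+w_k\big(G(1)-G(y)\big).$$

By induction, $F_k$ is a polynomial of degree at most $n+1-k$, and its coefficients are obtained from those of $F_{k+1}$ in time $O(n)$. Finally, $Z(M)=n!\int_0^1F_2(y)\,dy$. □

## Arbitrary Atomic Weighted Formulas

For $1\le k\le n+1$, the *cut* at $k$ is

$$V_k=\{\,j<k : x_j\text{ shares a statement with some }x_l,\ l\ge k\,\},$$

and the *linear cut size* is $c=\max_k|V_k|$. Both $V_1$ and $V_{n+1}$ are empty. We have $1\le c<n$, and also $c\le m$, because each member of a cut is the lower index of some statement.

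Put $B_k=V_k\cup\{k\}$. By definition, $B_k$ contains $V_{k+1}$ and every index that occurs in $A_k$. It follows from (1), by downward induction, that $F_k$ depends only on the scores indexed by $V_k$.

**Pieces.** An ordering $\tau=(a_1,\dots,a_s)$ of a set of indices determines the region $0<t_{a_1}<\dots<t_{a_s}<1$. For an ordering $\tau$ of $V_k$, the *piece* $F_k^\tau$ is the restriction of $F_k$ to this region. If $V_k$ is empty, there is a single piece, which is a constant.

For an ordering $\sigma$ of $B_k$, the function $W_k$ has a constant value $W_k(\sigma)$ on the region of $\sigma$. Let $\ell_\sigma$ and $u_\sigma$ be the score variables immediately before and after $t_k$ in $\sigma$. We set $\ell_\sigma=0$ if $k$ comes first, and $u_\sigma=1$ if it comes last. Writing $\sigma|V$ for the ordering that $\sigma$ induces on $V$, we obtain the algorithm in Figure 1.

> **Algorithm IntegrateZ($M$)**
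>
> **Input:** A model $M$ over $x_1,\dots,x_n$. **Output:** $Z(M)$.
>
> 1. Compute all $A_k$ and $V_k$, and set $F_{n+1}:=1$;
> 2. **for** $k:=n$ **downto** $1$ **do**
> 3. &emsp;set all pieces of $F_k$ to $0$;
> 4. &emsp;**for each** ordering $\sigma$ of $B_k$ **do**
> 5. &emsp;&emsp;add $\displaystyle W_k(\sigma)\int_{\ell_\sigma}^{u_\sigma}F_{k+1}^{\,\sigma|V_{k+1}}\,dt_k$ to $F_k^{\,\sigma|V_k}$;
> 6. **return** $n!\,F_1$.

*Figure 1: Computing the partition function by integrating out the scores.*

**Proposition 4.** *Every piece of $F_k$ is a polynomial of degree at most $n+1-k$, and* IntegrateZ *computes these pieces and returns $Z(M)$.*

*Proof.* We use downward induction on $k$, starting from $F_{n+1}=1$. Fix scores in the region of an ordering $\tau$ of $V_k$. They divide the range of $t_k$ into the intervals $(\ell_\sigma,u_\sigma)$, one for each ordering $\sigma$ of $B_k$ with $\sigma|V_k=\tau$. On such an interval, the integrand of (1) is $W_k(\sigma)F_{k+1}^{\,\sigma|V_{k+1}}$. So line 5 adds up exactly the parts of the integral (1). For a monomial $\mu$ that does not contain $t_k$,

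$$\int_{\ell_\sigma}^{u_\sigma}\mu\,t_k^{\,e}\,dt_k=\frac{\mu\,u_\sigma^{\,e+1}-\mu\,\ell_\sigma^{\,e+1}}{e+1}.\tag{2}$$

Thus each monomial produces at most two monomials, and the degree grows by at most one. The returned value is $Z(M)$ by Proposition 2. □

**Example 5.** In Example 1, we have $V_3=\{1,2\}$ and $V_2=\{1\}$. Eliminating $t_3$ gives two pieces, each a sum over three intervals:

$$F_3^{(1,2)}=5t_1+(t_2-t_1)+3(1-t_2)=3+4t_1-2t_2,$$

$$F_3^{(2,1)}=5t_2+15(t_1-t_2)+3(1-t_1)=3+12t_1-10t_2.$$

Eliminating $t_2$ gives

$$F_2=\int_0^{t_1}F_3^{(2,1)}\,dt_2+2\int_{t_1}^1F_3^{(1,2)}\,dt_2=4+5t_1+t_1^2 .$$

Hence $F_1=41/6$ and $Z(M)=41$. ■

It remains to count the monomials.

**Proposition 6 (main result).** *For a model with $m$ atomic statements over $n$ elements, numbered with linear cut size $c$,* IntegrateZ *computes $Z(M)$ in unit-cost time*

$$O\big(c^2n^{c+1}+(c+1)!\,m\big),$$

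*and hence in time $O(m\,n^{c+2})$. The implied constants are absolute.*

*Proof.* A *term* of $F_k$ is an ordering $(a_1,\dots,a_s)$ of $V_k$ together with a monomial $t_{a_1}^{e_1}\cdots t_{a_s}^{e_s}$ of degree at most $n+1-k$. Give this term the address $p:V_k\to\{1,\dots,n\}$ defined by

$$p(a_i)=i+e_1+\dots+e_i .$$

These values are at most $n$, because $s\le k-1$. The address determines the term: sorting its values recovers the ordering, and their successive differences recover the exponents. So $F_k$ has at most $n^{|V_k|}$ terms. We keep their coefficients in an array of that size, in which a term is located in time $O(c)$.

Consider iteration $k$, and let $r=|V_{k+1}|\le c$. Each of the at most $n^r$ terms of $F_{k+1}$ is used in line 5 by $|B_k|!/r!$ orderings $\sigma$. The number of applications of (2) is therefore at most

$$n^r\,\frac{(c+1)!}{r!}\ \le\ (c+1)\,n^c ,$$

and each takes time $O(c)$. Clearing the array takes time $O(n^c)$. Generating the orderings $\sigma$ and their weights $W_k(\sigma)$ takes time $O((c+1)!\,(c+|A_k|))$. Since $(c+1)!\le(c+1)n^c$, the iteration costs $O(c^2n^c+(c+1)!\,|A_k|)$.

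Line 1 takes time $O(m+cn)$: record the highest-numbered neighbor of each element, and obtain $V_{k+1}$ by scanning $B_k$. Summing over $k$, with $\sum_k|A_k|=m$, gives the first bound. The second follows from $c^2\le mn$ and $(c+1)!\le n^{c+1}$. □

Two runs of the algorithm give $P(\alpha\mid\beta)$ for conjunctions $\alpha$ and $\beta$ of atomic statements with $Z(M_\beta)>0$. The same bounds hold, with $m$ and $c$ taken from $M_{\alpha\wedge\beta}$.

**Size of the Numbers.** Unlike the counting tables of Lukasiewicz et al., the algorithm subtracts and divides by small integers. This is harmless in exact arithmetic. By (2), every coefficient is a signed sum of at most $(2(c+1)!)^n$ products. Each product uses every weight at most once, together with at most $n$ reciprocals of integers in $\{1,\dots,n\}$. For rational weights with $L$ bits in total, the numerators and denominators in lowest terms therefore have $O(L+n^2\log n)$ bits.

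## Related Work

The problem, the linear cut size, and the bound $O(m\,n^{c+2})$ are due to Lukasiewicz et al. (2016), who also give an $O(n^3)$ algorithm for chains. They build a tree of permutations, group subtrees with equal counts, and store the counts in tables indexed by partial permutations. Rank tables also underlie the algorithms for counting linear extensions of trees (Atkinson 1990) and of N-free orders (Felsner and Manneville 2015). Kangas, Koivisto, and Salonen (2020) use dynamic programming with fast polynomial multiplication to count linear extensions in time $\tilde O(n^{h+3})$, for cover graphs of fixed treewidth $h$.

The shortest alternative route that we know comes from Kangas et al. (2016). They count linear extensions by allowing ties, running discrete variable elimination for each domain size up to $n$, and taking an alternating binomial sum of the results. With a rule for breaking ties, this can be adapted to weighted statements. Our proof shares with theirs the use of one variable per element. It needs a single elimination, no tie rule, and no inversion formula. The two algorithms of Kangas and coauthors are parameterized by treewidth, which can be smaller than the linear cut size, so Proposition 6 does not subsume them.

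The closest work in method uses continuous variables. The volume identity in Proposition 2 is the weighted form of the one for order polytopes (Stanley 1986). Cantwell and Moore (2021) use it for noisy comparisons, observe that it removes the global coupling between ranks, and run belief propagation with univariate polynomial messages. Their method is approximate on graphs with cycles. Amarilli et al. (2017) compute volumes exactly for tree-shaped order constraints, and we claim no novelty for the chain recurrence. Lee (2026) computes volumes of polytopes associated with series-parallel graphs, keeping one polynomial for each of the two orderings of a pair of terminals. Our pieces are the same device for cuts of any size. Symbolic elimination with piecewise polynomials is also a general technique for continuous graphical models (Sanner and Abbasnejad 2012), and our addresses are the familiar stars-and-bars encoding. What we add is the count in Proposition 6, which shows that these standard tools meet, and improve on, the bound of Lukasiewicz et al. for all cut sizes.

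## Summary and Outlook

For atomic weighted preference models, we have derived the $O(m\,n^{c+2})$ bound from ordinary variable elimination over real scores and one count of monomials. For each fixed $c$, the algorithm uses $O(n^{c+1}+m)$ operations.

We have not evaluated the algorithm experimentally. Since (2) involves subtraction, its behavior in floating-point arithmetic would need study. It would also be useful to know whether its smaller operation count makes it faster than the counting tables in practice.
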